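\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\tail}{tail}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat\Sigma}
\begin{document}

\title{Smoothed Analysis of Tyler's Iteration and Operator Scaling\\ via Quantum Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's M-estimator is usually computed by alternating normalization. This iteration can be arbitrarily slow in the worst case, but Franks and Moitra showed that it is fast on samples from an elliptical distribution. We show that a small perturbation of the data can replace the statistical model. Take any $n$ points in the unit ball of $\RR^p$ and add to each an isotropic Gaussian vector of mean square length $\sigma^2\le1$. If $n\ge Cp$, then with high probability the iteration reaches accuracy $\eps$ in $O(\sigma^{-2}\log(p/\sigma\eps))$ steps, and the rate $\sigma^2$ is optimal. For every $n>p$, the number of steps is $\mathrm{poly}(n/\sigma\delta)\log(1/\eps)$ with probability $1-\delta$.

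We also prove smoothed linear convergence for operator scaling with $r\ge3$ Kraus operators of size $p\times p$. That bound is polynomial when $r\ge\min\{p,1/\sigma\}^{\Omega(1)}$ and is always quasi-polynomial. For tensors of fixed order with equal, large enough side lengths, we obtain a polynomial bound. The main tools are a dimension-free expansion bound for the scaled data and a potential that Sinkhorn's algorithm contracts on every quantum expander, from every starting point.
\end{abstract}

\section{Introduction}

Tyler's M-estimator \cite{Tyl87} of $x_1,\dots,x_n\in\RR^p$ is the positive-definite fixed point $\hS$ of the iteration
\begin{equation}\label{eq:tyler}
\Sigma_{t+1}=\frac pn\sum_{i=1}^n\frac{x_ix_i^\dagger}{x_i^\dagger\Sigma_t^{-1}x_i}.
\end{equation}
When $n>p$ and the points are in general position, $\hS$ exists and is unique up to a scalar \cite{Tyl87,KT88}. In statistics it estimates the shape of a heavy-tailed distribution. In computer science $\hS^{-1/2}$ is the Forster transform, which puts a data set in radial isotropic position \cite{HM13}.

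Franks and Moitra \cite{FM20} recognized \eqref{eq:tyler} as an instance of Sinkhorn's algorithm for \emph{operator scaling}. The worst-case guarantees for that algorithm are polynomial in $1/\eps$ \cite{Gur04,GGOW16}, and a dependence on $\log(1/\eps)$ is obtained by heavier methods \cite{HM13,AGLOW18}. Using quantum expansion, a tool brought to scaling by Kwok, Lau and Ramachandran \cite{KLR19}, they proved that the simple iteration does much better on random data. On $n\ge Cp\log^2p$ samples from an elliptical distribution of shape $\Sigma$, it needs $O(|\log\det\Sigma|+p+\log(1/\eps))$ steps. Lau and Ramachandran \cite{LR25} obtained the same count for $n\ge Cp$.

Both proofs use the true shape to bring the data close to isotropic position, and then argue that the remaining correction is small. A general data set has no such reference point. This leaves three questions.
\begin{enumerate}
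\item Is fast convergence a property of the elliptical model, or of almost every data set near any given one?
\item Does it hold throughout the range $n>p$ in which the estimator exists?
\item Does expansion control the whole run of the algorithm, or only its final phase?
\end{enumerate}

We answer them in the smoothed model of Spielman and Teng \cite{ST04}. An adversary chooses $b_1,\dots,b_n\in\RR^p$ of length at most $1$, and the input is
\begin{equation}\label{eq:model}
x_i=b_i+\sigma g_i,\qquad g_i\sim N(0,I_p/p)\text{ independent}.
\end{equation}
The $b_i$ may repeat or lie in a proper subspace. Throughout, $p\ge2$, $0<\sigma\le1$ and $0<\eps\le1/2$. The letters $C,c$ denote positive absolute constants, and $\kappa$ is the condition number. We measure error by
\[
\dist(A,B)=\min_{s>0}\|\log(sA^{-1/2}BA^{-1/2})\|_F.
\]

\begin{thm}[Optimal smoothed rate]\label{thm:sharp}
Let $n\ge Cp$ in the model \eqref{eq:model}. With probability at least $1-3e^{-n}$, for every starting point $\Sigma_0\succ0$ and every $\eps$ we have $\dist(\Sigma_t,\hS)\le\eps$ as soon as
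\[
t\ge\frac{C}{\sigma^2}\log\frac{p\,\kappa(\Sigma_0)}{\sigma\eps}.
\]
\end{thm}

The factor $\sigma^{-2}$ in this statement cannot be improved (Proposition~\ref{prp:lower}). The elliptical model is the special case $b_i=0$, $\sigma=1$, $\Sigma_0=\Sigma^{-1}$, because \eqref{eq:tyler} ignores the lengths of the points and commutes with invertible linear maps. There the theorem gives $O(\log(p\kappa(\Sigma)/\eps))$ steps. When $\tr\Sigma=p$ we have $\log\kappa(\Sigma)\le|\log\det\Sigma|+\log p+1$, so the additive $p$ in \cite{FM20,LR25} becomes $\log p$.

A polynomial bound holds all the way down to the existence threshold.

\begin{thm}[Every sample size]\label{thm:all}
Let $n>p$ in the model \eqref{eq:model}, and let $0<\delta<1$. With probability at least $1-\delta$, for every $\Sigma_0\succ0$ and every $\eps$ we have $\dist(\Sigma_t,\hS)\le\eps$ as soon as $t\ge(n/\sigma\delta)^C\log(\kappa(\Sigma_0)/\eps)$.
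\end{thm}

The phenomenon extends to other scaling problems. The algorithms in the next two theorems are recalled in Section~\ref{sec:setup}.

\begin{thm}[Operator scaling]\label{thm:op}
Let $r\ge3$, and let $B_1,\dots,B_r$ be real or complex $p\times p$ matrices with $\sum B_iB_i^\dagger\preceq I$ and $\sum B_i^\dagger B_i\preceq I$. Let $A_i=B_i+\sigma G_i$, where the entries of the $G_i$ are independent centered Gaussians of variance $1/rp$ over the same field. With probability $1-O(e^{-rp})$, Sinkhorn's algorithm for $\Phi(X)=\sum A_iXA_i^\dagger$ has a fixed point $Z_*\succ0$, and for every $Z_0\succ0$ and every $\eps$ we have $\dist(Z_t,Z_*)\le\eps$ as soon as
\[
t\ge p^4\,(2/\sigma)^{C(1+\log p/\log r)}\log(\kappa(Z_0)/\eps).
\]
\end{thm}

\begin{thm}[Tensor scaling]\label{thm:tensor}
Fix $d\ge3$ and let $p$ be large enough in terms of $d$. Let $v=b+\sigma g\in(\CC^p)^{\otimes d}$, where $\|b\|\le1$ and $g$ has independent centered complex Gaussian entries of variance $p^{-d}$. With probability $1-e^{-\Omega_d(p^2)}$, for every $\eps$, the tensor Sinkhorn algorithm brings all $d$ marginals of $v$ within $\eps$ of $I/p$ in Frobenius norm in $(p/\sigma)^{O_d(1)}\log(1/\eps)$ steps.
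\end{thm}

For worst-case tensors, Franks and Reichenbach \cite{FR21} showed that high-precision solutions can lie exponentially far from the starting point. Theorem~\ref{thm:tensor} shows that this obstacle disappears under a perturbation of inverse polynomial size.

The closest earlier work on the model \eqref{eq:model} is by Jambulapati, Li and Tian \cite{JLT25}. Building on \cite{AKS20}, they bound the ratio between the scaling weights of smoothed data by a quantity exponential in $p$, and use this to analyze a Newton method. We show that the ratio is polynomial. Kwok, Lau, Lee and Ramachandran \cite{KLLR18} used random perturbations to speed up continuous scaling of frames that are already nearly balanced, and \cite{FORW21} treats operators and tensors drawn from Gaussian models. Our condition number bounds are analogous to those of Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS21} for diagonalizing one perturbed matrix.

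\begin{rem}[Scope]
We count iterations in exact arithmetic. The bound in Theorem~\ref{thm:op} is polynomial in $p$ and $1/\sigma$ when $r\ge\min\{p,1/\sigma\}^{\Omega(1)}$. In particular, it is polynomial for every $r\ge3$ when $\sigma$ is constant. For bounded $r$ and $\sigma=p^{-\Theta(1)}$ it is only quasi-polynomial, and we do not know whether a polynomial bound holds there.
\end{rem}

\begin{rem}[Error metric]
If $\tr A=\tr B$ and $\dist(A,B)\le\eps$, then $\|I-A^{1/2}B^{-1}A^{1/2}\|_F=O(\sqrt p\,\eps)$. So Theorems~\ref{thm:sharp} and~\ref{thm:all} also hold for the error used in \cite{FM20}, with a different constant $C$.
\end{rem}

\section{Scaling problems and quantum expansion}\label{sec:setup}

Let $\FF$ be $\RR$ or $\CC$. Over $\RR$, Hermitian means symmetric. We write $P_U$ for the orthogonal projection onto a subspace $U$, and put $\theta=n/p$.

\subsection{Operator scaling}

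Let $\Phi:\Mat(p)\to\Mat(n)$ be a completely positive map $\Phi(X)=\sum A_iXA_i^\dagger$, with adjoint $\Phi^*(Y)=\sum A_i^\dagger YA_i$. \emph{Sinkhorn's algorithm} \cite{Gur04} is the iteration
\[
Z_{t+1}^{-1}=\theta^{-1}\Phi^*(\Phi(Z_t)^{-1}).
\]
If $Z_*\succ0$ is a fixed point and $Y_*=\Phi(Z_*)$, the \emph{balanced form} of $\Phi$ is
\[
\Psi(X)=Y_*^{-1/2}\Phi(Z_*^{1/2}XZ_*^{1/2})Y_*^{-1/2}.
\]
It satisfies $\Psi(I_p)=I_n$ and $\Psi^*(I_n)=\theta I_p$. We call a completely positive map with these two properties \emph{balanced}.

\begin{dfn}[Quantum expansion]
A balanced map $\Psi$ is a $(1-\lambda)$-\emph{quantum expander} if $\|\Psi(X)\|_F\le(1-\lambda)\sqrt\theta\,\|X\|_F$ for every traceless Hermitian $X$. We also say that $\Psi$ has \emph{gap} at least $\lambda$.
\end{dfn}

As observed in \cite{FM20}, Tyler's iteration is Sinkhorn's algorithm for $\Phi_x(X)=\diag(x_i^\dagger Xx_i)_{i\le n}$, with $Z_t=\Sigma_t^{-1}$. Set
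\[
L=\hS^{-1/2},\qquad w_i=\|Lx_i\|^{-2},\qquad u_i=\sqrt{w_i}\,Lx_i.
\]
The $u_i$ are unit vectors, the balanced form of $\Phi_x$ is $\Phi_u$, and
\begin{equation}\label{eq:iso}
\sum_iu_iu_i^\dagger=\theta I,\qquad \hS=\theta^{-1}\sum_iw_ix_ix_i^\dagger.
\end{equation}

\subsection{Tensor scaling}

The $j$th \emph{marginal} $\rho_j$ of a nonzero $v\in(\CC^p)^{\otimes d}$ is the partial trace of $vv^\dagger/\|v\|^2$ over all factors except the $j$th. One step of the \emph{tensor Sinkhorn algorithm} \cite{BGOWW18} picks $j$ maximizing $\|\rho_j-I/p\|_F$ and applies $\rho_j^{-1/2}$ to the $j$th factor.

\subsection{Technical contributions}

The first ingredient is deterministic. For a positive-definite $m\times m$ matrix $W$, let
\[
\chi(W)=\frac{\tr W^2}{m}\cdot\frac{\tr W^{-2}}{m}-1.
\]

\begin{thm}[Global contraction]\label{thm:contract}
Let $\Psi$ be a $(1-\lambda)$-quantum expander. From every starting point $W_0\succ0$, its Sinkhorn iterates satisfy $\chi(W_{t+1})\le(1-\lambda/4)^2\chi(W_t)$.
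\end{thm}

The corresponding theorem in \cite{FM20} requires a starting point where the gradient of the objective is $O(\lambda^2)$. Global contraction in Hilbert's metric is known for strictly positive maps \cite{GP15}, but $\Phi_x$ is never strictly positive. For matrix scaling, global convergence and its relation to spectral gaps are studied in \cite{He26}.

The second ingredient is that perturbed inputs have expanding balanced forms, although the scaling may be far from the identity.

\begin{thm}[Perturbed vectors]\label{thm:frames}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $n\ge Cp$, then with probability at least $1-3e^{-n}$ the gap of $\Phi_u$ is at least $c\sigma^2$ and $\kappa(\hS)\le Cp/\sigma^4$.
\item[(ii)] If $n>p$, then with probability at least $1-\delta$ the inverse of the gap of $\Phi_u$, the number $\kappa(\hS)$, and all ratios $w_i/w_j$ are at most $(n/\sigma\delta)^C$.
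\end{enumerate}
\end{thm}

\begin{thm}[Perturbed operators]\label{thm:opgap}
In the setting of Theorem~\ref{thm:op}, let $K=(2/\sigma)^{C(1+\log p/\log r)}$. With probability $1-O(e^{-rp})$ there is a fixed point $Z_*$ with $\kappa(Z_*)\le K$ whose balanced form has gap at least $1/(p^3K)$.
\end{thm}

The main difficulty is Theorem~\ref{thm:frames}(i). In the balanced form, the noise on the $i$th point has become $\sigma\sqrt{w_i}Lg_i$. Both $w_i$ and $L$ depend on the noise, and both may be badly conditioned. We prove one inequality weighted by the $w_i$ and another weighted by $L$, and combine them so that the weights cancel. To handle the dependence, we show that only $e^{O(n)}$ subspaces matter as the weights range over all possible values.

\subsection{Organization of the paper}

Section~\ref{sec:main} deduces Theorems~\ref{thm:sharp}--\ref{thm:op} from the three theorems above. Those are proved in Sections~\ref{sec:contract}, \ref{sec:frames} and~\ref{sec:op}. Section~\ref{sec:tensor} treats tensors.

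\section{Iteration bounds via quantum expansion}\label{sec:main}

\begin{proof}[Proof of Theorems~\ref{thm:sharp}, \ref{thm:all} and~\ref{thm:op}]
The matrices $W_t=Z_*^{-1/2}Z_tZ_*^{-1/2}$ are the Sinkhorn iterates of the balanced form. If $W_t$ has eigenvalues $e^{\xi_j}$, then
\[
\chi(W_t)=\frac1{p^2}\sum_{j,l}\big(\cosh 2(\xi_j-\xi_l)-1\big)\ge\frac2{p^2}\sum_{j,l}(\xi_j-\xi_l)^2=\frac4p\dist(Z_t,Z_*)^2.
\]
Also $\chi(W_0)\le\kappa(W_0)^2\le\kappa(Z_0)^2\kappa(Z_*)^2$. If the balanced form has gap $\lambda$, Theorem~\ref{thm:contract} therefore gives
\[
\dist(Z_t,Z_*)\le\sqrt p\,\kappa(Z_0)\kappa(Z_*)\,e^{-\lambda t/4}.
\]
Both $\dist$ and $\kappa$ are unchanged when their arguments are inverted. Now insert the bounds of Theorems~\ref{thm:frames} and~\ref{thm:opgap}.
\end{proof}

\section{Global convergence for quantum expanders}\label{sec:contract}

Expansion shrinks the variance of a matrix, but a Sinkhorn step also takes inverses. The potential $\chi$ is unchanged by inversion, and both of its factors are controlled by expansion.

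\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Give the Hermitian $m\times m$ matrices the inner product $\tr(AB)/m$, with norm $\|\cdot\|_2$. For $W\succ0$, let $\alpha$ and $\alpha'$ be the angles that $W$ and $W^{-1}$ make with $I$. The map $\Psi$ sends $I$ to $I$. It sends traceless matrices to traceless matrices, shrinking $\|\cdot\|_2$ by a factor $1-\lambda$. Hence
\[
\|\Psi(W)\|_2^2\le(1-\lambda\sin^2\alpha)\|W\|_2^2.
\]
Apply $\Psi$ to the blocks of $\left(\begin{smallmatrix}W&I\\I&W^{-1}\end{smallmatrix}\right)\succeq0$ and take a Schur complement. This gives Choi's inequality $\Psi(W)^{-1}\preceq\Psi(W^{-1})$ \cite{Cho74}. The norm is monotone on positive-semidefinite matrices, so
\[
\|\Psi(W)^{-1}\|_2^2\le\|\Psi(W^{-1})\|_2^2\le(1-\lambda\sin^2\alpha')\|W^{-1}\|_2^2.
\]
Let $\omega$ be the angle between $W$ and $W^{-1}$. Their inner product is $1$, so $\sin^2\omega=\chi(W)/(1+\chi(W))$. All three angles lie in $[0,\pi/2)$ and $\omega\le\alpha+\alpha'$, so $\sin\omega\le2\max\{\sin\alpha,\sin\alpha'\}$. Multiplying the two displayed bounds gives
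\[
1+\chi(\Psi(W))\le(1+\chi(W))\Big(1-\frac\lambda4\sin^2\omega\Big)=1+\Big(1-\frac\lambda4\Big)\chi(W).
\]
The map $\Psi'=\theta^{-1}\Psi^*$ is the adjoint of $\Psi$ for our inner products. It is thus also a $(1-\lambda)$-quantum expander and obeys the same inequality. The theorem follows because $W_{t+1}^{-1}=\Psi'(\Psi(W_t)^{-1})$ and $\chi(W^{-1})=\chi(W)$.
\end{proof}

\section{Quantum expansion for perturbed vectors}\label{sec:frames}

\subsection{Energy and cuts}

For a balanced map $\Psi$, define the \emph{energy} $\cE(X)=\theta\|X\|_F^2-\|\Psi(X)\|_F^2$. If $\cE(X)\ge\alpha\theta\|X\|_F^2$ for all traceless Hermitian $X$, then the gap is at least $\alpha/2$.

As in \cite{FM20}, passing to eigenbases turns $\Psi$ into a weighted bipartite graph. Let $X$ have eigenpairs $(\xi_l,e_l)$ and let $\Psi(X)$ have eigenpairs $(y_j,f_j)$. Expanding the square shows that
\begin{equation}\label{eq:energy}
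\cE(X)=\sum_{j,l}(\xi_l-y_j)^2\,f_j^\dagger\Psi(e_le_l^\dagger)f_j.
\end{equation}
In particular, adding a multiple of $I$ to $X$ does not change its energy. For $\Psi=\Phi_u$ the formula reads $\cE(X)=\sum_i\|(X-y_i)u_i\|^2$, where $y_i=u_i^\dagger Xu_i$.

For a completely positive map $\Phi$, write $\cut_\Phi(U,W)=\tr P_W\Phi(P_U)$. The following crude Cheeger inequality is enough for our polynomial bounds.

\begin{lem}\label{lem:cut}
Let $\Psi$ be balanced. Suppose that $\cut_\Psi(U,W)\ge\eta$ whenever $0\ne U\ne\FF^p$ and $\dim U/p+\dim W/n\ge1$. Then the gap is at least $\eta/(8np^2)$. If $\Psi$ takes diagonal values, it suffices to check coordinate subspaces $W$.
\end{lem}

\begin{proof}
A traceless Hermitian $X$ with $\|X\|_F=1$ has two consecutive eigenvalues at distance at least $p^{-3/2}$. Let $\mu$ be their midpoint. Let $U$ be spanned by the $e_l$ with $\xi_l>\mu$, and $W$ by the $f_j$ with $y_j\le\mu$. One of the pairs $(U,W)$ and $(U^\perp,W^\perp)$ meets the dimension condition. Its terms in \eqref{eq:energy} sum to at least $\eta/(4p^3)$.
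\end{proof}

\subsection{Probabilistic preliminaries}

If $\zeta\sim N(\mu,s^2I_D)$ in $\RR^D$, then bounding its density by the maximum gives
\begin{equation}\label{eq:ball}
\Pr[\|\zeta\|^2\le t^2s^2D]\le(2t)^D\qquad\text{for every }\mu\text{ and }t>0.
\end{equation}
Let $\tail_k(Y)$ be the squared Frobenius distance from $Y$ to the matrices of rank at most $k$. We use the following column selection theorem, whose case $k=0$ is trivial.

\begin{thm}[Guruswami and Sinop \cite{GS12}]\label{thm:gs}
Let $Y$ be a real matrix and $0\le k\le k'$. There are at most $k'$ columns of $Y$ whose span $V$ satisfies $\|P_{V^\perp}Y\|_F^2\le\frac{k'+1}{k'+1-k}\tail_k(Y)$.
\end{thm}

\begin{lem}\label{lem:rank}
Let $Y$ be an $\ell\times m$ matrix with independent columns $N(\mu_i,s^2I_\ell)$. Let $0\le k\le k'<\min\{\ell,m\}$ and $D=(\ell-k')(m-k')$. Then
\[
\Pr\Big[\tail_k(Y)\le\Big(1-\frac k{k'+1}\Big)t^2s^2D\Big]\le\binom m{k'}(2t)^D.
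\]
\end{lem}

\begin{proof}
On this event, Theorem~\ref{thm:gs} gives $k'$ columns such that the other columns have total squared distance at most $t^2s^2D$ from their span. Fix $k'$ columns and condition on them. Project the other columns onto an $(\ell-k')$-dimensional subspace orthogonal to the fixed ones, and apply \eqref{eq:ball}.
\end{proof}

The next lemma replaces a union bound over all weights. Its count does not depend on how widely the weights vary. Put $k_0=\lfloor p/40\rfloor$.

\begin{lem}[Few relevant subspaces]\label{lem:cover}
Given at most $n$ vectors $(x_i)_{i\in J}$ in $\RR^p$, there is a family $\cF(x_J)$ of at most $32^n$ subspaces, each of dimension at least $37p/40$, with the following property. If $M=\sum_{i\in J}\gamma_ix_ix_i^\dagger$, with all $\gamma_i\ge0$, has at most $k_0$ eigenvalues larger than $1$, then some $F\in\cF(x_J)$ satisfies $z^\dagger Mz\le120\|z\|^2$ for all $z\in F$.
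\end{lem}

\begin{proof}
The family is indexed by a set $S\subseteq J$ of size at most $2k_0$ and by nonnegative integers $(m_i)_{i\in J}$ with sum at most $3n$. There are at most $2^n\binom{4n}n\le32^n$ choices. Let $P$ project onto the orthogonal complement of $\{x_i:i\in S\}$. Let $v_i=Px_i/\|Px_i\|$, or $v_i=0$ if $Px_i=0$. The matrix $M'=\theta^{-1}\sum m_iv_iv_i^\dagger$ has trace at most $3p$, so at most $p/40$ of its eigenvalues exceed $120$. Let $F$ be spanned by its other eigenvectors within the range of $P$. Then $\dim F\ge p-2k_0-p/40\ge37p/40$.

Given $M$, the matrix with columns $\sqrt{\gamma_i}x_i$ has $\tail_{k_0}$ at most $p$. Theorem~\ref{thm:gs} with $k'=2k_0$ gives a set $S$ with $\sum\gamma_i\|Px_i\|^2\le2p$. The integers $m_i=\lceil\theta\gamma_i\|Px_i\|^2\rceil$ sum to at most $3n$, and for these $PMP\preceq M'$.
\end{proof}

Write $X_T$ for the matrix with columns $(x_i)_{i\in T}$. All the randomness in Theorem~\ref{thm:frames}(i) enters through the next lemma.

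\begin{lem}\label{lem:events}
There are constants $C_1,c_1>0$ such that, when $n\ge Cp$, each of the following holds with probability at least $1-e^{-n}$.
\begin{enumerate}
\item[(a)] At most $\theta/100$ indices have $\|x_i\|>C_1$. We call these indices \emph{long}.
\item[(b)] Every $T\subseteq[n]$ with $|T|\ge n/400$ satisfies $X_TX_T^\dagger\succeq c_1\sigma^2\theta I$.
\item[(c)] For every integer $1\le a\le p/2$, every $T$ of size $\lceil\theta a/100\rceil$ and every $F\in\cF(x_{[n]\setminus T})$, we have $\tail_{\lfloor1.1a\rfloor}(P_FX_T)>c_1\sigma^2|T|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix $T$ of size $\lceil\theta/100\rceil$. The sum $p\sum_{i\in T}\|g_i\|^2$ is chi-squared with $D=p|T|\ge n/100$ degrees of freedom. If all of $T$ is long, this sum exceeds $(C_1-1)^2D$, which has probability at most $2^{D/2}e^{-(C_1-1)^2D/4}$. Take $C_1$ large and sum over at most $2^n$ sets.

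(b) Fix $T$ and let $N=|T|-p$, so that $N\ge\max\{2p,n/800\}$. Choose a $|T|\times N$ matrix $Q$ whose columns are orthonormal and lie in the kernel of $(b_i)_{i\in T}$. Then $X_TQ=\sigma\Gamma/\sqrt p$ for a standard Gaussian $p\times N$ matrix $\Gamma$, and $X_TX_T^\dagger\succeq\sigma^2\Gamma\Gamma^\dagger/p$. The least singular value of $\Gamma$ is at most $t\sqrt N$ with probability at most $(etN/(N-p+1))^{N-p+1}$ \cite[Proposition A.3]{HMT11}. For a small constant $t$, this is at most $2^{-n}e^{-n}$.

(c) Fix $a$ and $T$, condition on the points outside $T$, and fix $F$. Apply Lemma~\ref{lem:rank} inside $F$ with $k=\lfloor1.1a\rfloor$, $k'=\lfloor1.5a\rfloor$ and $s^2=\sigma^2/p$. Here $1-k/(k'+1)\ge1/4$ and $\dim F-k'\ge p/6$. Also $k'\le|T|/2$ once $\theta\ge300$. So $D\ge p|T|/12\ge n/1200$, and for $t\le1/2$,
\[
\Pr\big[\tail_k(P_FX_T)\le t^2\sigma^2|T|/48\big]\le2^n(2t)^{n/1200}.
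\]
There are at most $p\,2^n32^n$ choices of $(a,T,F)$, so a small constant $t$ suffices.
\end{proof}

\subsection{The dimension-free gap}

In this subsection we assume (a), (b) and (c), and the argument is deterministic. Rescaling $\hS$ does not change the $u_i$. We choose its scale so that \emph{its $(k_0+1)$st largest eigenvalue is $1$}. The next two lemmas show that many of the weights $w_i$ are then not small, and that $L$ does not suppress the noise.

\begin{lem}\label{lem:heavy}
The set $H=\{i:w_i\ge1/(80C_1^2)\}$ has at least $n/200$ elements.
\end{lem}

\begin{proof}
Let $\Pi$ project onto the top $k_0+1$ eigenvectors of $\hS$, so that $\|\Pi L\|_{op}=1$. By \eqref{eq:iso},
\[
\frac n{40}\le\theta(k_0+1)=\sum_i\|\Pi u_i\|^2\le\sum_i\min\{1,w_i\|x_i\|^2\}.
\]
So at least $n/80$ indices have $w_i\|x_i\|^2\ge1/80$. At most $\theta/100\le n/200$ of them are long.
\end{proof}

\begin{lem}\label{lem:spread}
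Let $c_2=c_1/240$. For every orthogonal projection $\pi$ of rank $a$ with $1\le a\le p/2$, fewer than $\theta a/100$ indices satisfy $\|(I-\pi)Lx_i\|^2\le c_2\sigma^2$.
\end{lem}

\begin{proof}
Suppose that $T$ consists of $\lceil\theta a/100\rceil$ such indices. The matrix $\theta^{-1}\sum_{i\in T}u_iu_i^\dagger$ has trace at most $a/50$. So its eigenvectors with eigenvalue above $1/2$ span a space $V$ of dimension at most $a/25$. Let $M=\theta^{-1}\sum_{i\notin T}w_ix_ix_i^\dagger$. By \eqref{eq:iso}, every $\zeta\perp V$ satisfies
\[
\|\zeta\|^2\le2\theta^{-1}\sum_{i\notin T}\langle u_i,\zeta\rangle^2=2(L\zeta)^\dagger M(L\zeta).
\]
Since $M\preceq\hS$, Lemma~\ref{lem:cover} applies to $M$ and provides a subspace $F\in\cF(x_{[n]\setminus T})$. Let $F'$ consist of those $z\in F$ for which $L^{-1}z$ is orthogonal to $V$ and to the range of $\pi$. Its codimension in $F$ is at most $\lfloor1.1a\rfloor$.

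For a unit vector $z\in F'$, the vector $\zeta=L^{-1}z$ satisfies $\|\zeta\|^2\le240$ and $\langle z,x_i\rangle=\langle\zeta,(I-\pi)Lx_i\rangle$. Hence $\|P_{F'}x_i\|^2\le240c_2\sigma^2$ for each $i\in T$. This gives $\tail_{\lfloor1.1a\rfloor}(P_FX_T)\le c_1\sigma^2|T|$, contradicting (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frames}(i)]
Let $X$ be symmetric, with eigenpairs $(\xi_l,e_l)$, and shift it so that $0$ is a median of its eigenvalues. Write $y_i=u_i^\dagger Xu_i$ and $\cE=\cE(X)$. We show that $\theta\|X\|_F^2\le C\cE/\sigma^2$. This proves the bound on the gap, because the traceless shift of $X$ has the same energy and no larger norm.

\medskip\noindent\textbf{Step 1: an inequality weighted by $w$.}
For $t\in\{2^j:j\in\mathbb Z\}$, let $\pi_t$ project onto the eigenvectors with $\xi_l>t/2$. Its rank $a_t$ is at most $p/2$. If $y_i\in(t,2t]$, then $a_t\ge1$ and
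\[
\|(X-y_i)u_i\|^2\ge\frac{y_i^2}4\,w_i\|(I-\pi_t)Lx_i\|^2.
\]
Call such an index \emph{bad} if it is long or if $\|(I-\pi_t)Lx_i\|^2\le c_2\sigma^2$. By (a) and Lemma~\ref{lem:spread}, there are at most $\theta a_t/50$ bad indices at scale $t$. Their total contribution to $\sum y_i^2$ is at most
\[
\frac\theta{50}\sum_t4t^2a_t=\frac{4\theta}{50}\sum_l\sum_{t<2\xi_l}t^2\le\frac{4\theta}{50}\cdot\frac{16}3\sum_{\xi_l>0}\xi_l^2\le\frac\theta2\sum_{\xi_l>0}\xi_l^2.
\]
Treat the negative $y_i$ in the same way. Let $G$ be the set of indices with $y_i\ne0$ that are not bad. Since $\theta\|X\|_F^2=\cE+\sum y_i^2$, we obtain
\begin{equation}\label{eq:step1}
\frac\theta2\|X\|_F^2\le\cE+\sum_{i\in G}y_i^2,\qquad\sum_{i\in G}w_iy_i^2\le\frac{4\cE}{c_2\sigma^2}.
\end{equation}

\noindent\textbf{Step 2: an inequality weighted by $L$.}
Let $\mu$ be a median of $(y_i)_{i\in H}$. For each $l$, at least $|H|/2\ge n/400$ indices $i\in H$ satisfy $|\xi_l-y_i|\ge|\xi_l-\mu|$. Applying (b) to these indices gives
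\begin{equation}\label{eq:step2}
\cE=\sum_l\sum_i(\xi_l-y_i)^2w_i\langle Le_l,x_i\rangle^2\ge c\sigma^2\theta\sum_l(\xi_l-\mu)^2\|Le_l\|^2=c\sigma^2\theta\|(X-\mu)L\|_F^2.
\end{equation}
This also controls $\mu$. We have $(X-\mu)^2\succeq\mu^2P$ and $L^2\succeq Q$ for orthogonal projections $P$ and $Q$ of rank at least $p/2$ and $p-k_0$. So $\|(X-\mu)L\|_F^2\ge\mu^2\tr PQ\ge\mu^2p/3$, and therefore $n\mu^2\le C\cE/\sigma^2$.

\medskip\noindent\textbf{Step 3: the weights cancel.}
We have $y_i-\mu=\sqrt{w_i}\,u_i^\dagger(X-\mu)Lx_i$. The matrix with columns $u_i$ has operator norm $\sqrt\theta$, and no index in $G$ is long. By Cauchy--Schwarz,
\begin{align*}
\sum_{i\in G}y_i(y_i-\mu)&\le\|(X-\mu)L\|_F\,\Big\|\sum_{i\in G}y_i\sqrt{w_i}\,u_ix_i^\dagger\Big\|_F\\
&\le C_1\sqrt\theta\,\|(X-\mu)L\|_F\Big(\sum_{i\in G}w_iy_i^2\Big)^{1/2}\le\frac{C\cE}{\sigma^2},
\end{align*}
where the last step uses \eqref{eq:step1} and \eqref{eq:step2}. Since $y_i^2\le2y_i(y_i-\mu)+\mu^2$, we get $\sum_{i\in G}y_i^2\le C\cE/\sigma^2$. The first inequality in \eqref{eq:step1} now gives $\theta\|X\|_F^2\le C\cE/\sigma^2$.

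\medskip\noindent\textbf{Step 4: the condition number.}
Applying (b) to $H$ in \eqref{eq:iso} gives $\hS\succeq c\sigma^2I$. By (a) and Lemma~\ref{lem:spread} with $a=1$, all but $\theta/50$ indices satisfy $w_i\|x_i\|^2\le C/\sigma^2$. Each exceptional term obeys $\theta^{-1}w_ix_ix_i^\dagger\preceq\theta^{-1}\hS$. Hence $\hS\preceq\hS/50+(Cp/\sigma^2)I$, and so $\kappa(\hS)\le Cp/\sigma^4$.
\end{proof}

\subsection{Down to the existence threshold}

When $n$ is close to $p$ the lemmas above have no slack. Instead we compare the largest and smallest weights through a chain of three inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:frames}(ii)]
Write $A\lesssim B$ for $A\le(n/\sigma\delta)^CB$. By Markov's inequality, $\max_i\|x_i\|\lesssim1$ with probability at least $1-\delta/2$.

Call a pair $(m,k)$ with $m\le n$ and $0\le k<\min\{m,p\}$ \emph{admissible} if $D=(p-k)(m-k)$ is at least $\min\{k,n-k\}/5$. For such a pair,
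\[
\binom nm\binom mk=\binom nk\binom{n-k}{m-k}\le n^{6D}.
\]
Apply Lemma~\ref{lem:rank} with $k'=k$ and $t=\delta/(4n^8)$, and sum over all $T$ and at most $n^2$ pairs. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:adm}
\tail_k(X_T)\gtrsim1\quad\text{whenever $(|T|,k)$ is admissible.}
\end{equation}

Let $q=n-p$ and $s=\lfloor\min\{p,q\}/4\rfloor$. The pairs $(p-s,p-s-1)$ and $(p+s,p-1)$ are admissible, since each has $D=s+1$ and $\min\{k,n-k\}\le\min\{p,q\}+s+1\le5(s+1)$. So every $X_T$ with $|T|=p\pm s$ has least singular value $\gtrsim1$. Order the points so that $w_1\ge\dots\ge w_n$.

First we show $w_1\lesssim w_{p-s}$. There is a vector $z$ with $\|z\|\lesssim1$, $\langle z,x_1\rangle=1$ and $\langle z,x_i\rangle=0$ for $2\le i\le p-s$. Then
\[
w_1=\langle L^{-1}z,u_1\rangle^2\le z^\dagger\hS z=\theta^{-1}\Big(w_1+\sum_{i>p-s}w_i\langle z,x_i\rangle^2\Big).
\]
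The claim follows because $\theta-1\ge1/p$.

Next we show $w_{p-s}\lesssim w_{p+s}$. Keeping the first $p-s$ terms in \eqref{eq:iso} shows that the top $p-s$ eigenvalues of $\hS$ are $\gtrsim w_{p-s}$. If $\Pi$ projects onto their eigenvectors, then $\|\Pi u_i\|^2\lesssim w_i/w_{p-s}$. On the other hand,
\[
\sum_i\|\Pi u_i\|^2=\theta(p-s)\ge p-s+3q/4\ge p+s.
\]
Each term is at most $1$, so the terms with $i\ge p+s$ sum to at least $1$. This proves the claim.

Finally, keeping the first $p+s$ terms shows that every eigenvalue of $\hS$ is $\gtrsim w_{p+s}$. Hence $1/w_n=\|Lx_n\|^2\lesssim1/w_{p+s}$. Together these give $w_1\lesssim w_n$. As $\|\hS\|_{op}\lesssim w_1$, they also give $\kappa(\hS)\lesssim1$.

For the gap, let $U$ have codimension $k$ with $1\le k<p$, and let $T$ have size $m\ge\theta k$. Then $m>k$, and we check that $(m,k)$ is admissible. If $k\le p/2$, then $D\ge p-k\ge k$. Otherwise $m-k\ge q/2$, so $n-k\le2(m-k)+(p-k)\le3D$. By \eqref{eq:adm},
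\[
\sum_{i\in T}\|P_Uu_i\|^2\ge\frac{w_n}{\|\hS\|_{op}}\tail_k(X_T)\gtrsim1.
\]
Lemma~\ref{lem:cut} completes the proof.
\end{proof}

\subsection{Optimality of the rate}

\begin{prp}\label{prp:lower}
Fix $p\ge2$ and $\sigma\le1/6$, and let $b_1,b_2,\dots$ cycle through the standard basis of $\RR^p$. Almost surely, for every large enough $n$ there are $\Sigma_0\succ0$ and $\eta>0$ such that $\dist(\Sigma_t,\hS)\ge\eta\,e^{-25\sigma^2t}$ for all $t$.
\end{prp}

\begin{proof}
Let $v_i=x_i/\|x_i\|$. By symmetry and the law of large numbers, $\theta^{-1}\sum v_iv_i^\dagger\to I$ as $n\to\infty$. The map \eqref{eq:tyler} is monotone and homogeneous, so for each fixed $t$ its $t$th iterate from $I$ also tends to $I$. The bound in Theorem~\ref{thm:sharp} does not depend on $n$, and by Borel--Cantelli it holds for all large $n$. Hence $\dist(\hS,I)\to0$ and $\max_i\|u_i-v_i\|\to0$.

Since $\|v_i-b_i\|\le2\sigma\|g_i\|$, each coordinate of $v_i$ orthogonal to $b_i$ has mean square at most $4\sigma^2/(p-1)$. Let $X=\diag(\xi)$ be nonzero and traceless. Replacing $y_i$ by $b_i^\dagger Xb_i$ can only increase $\|(X-y_i)u_i\|$, so
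\[
\limsup_{n\to\infty}\frac{\cE(X)}\theta\le\frac{4\sigma^2}{p-1}\sum_{j,l}(\xi_j-\xi_l)^2\le16\sigma^2\|X\|_F^2.
\]
Thus, for large $n$, the top eigenvalue $\nu$ of $J=\theta^{-1}\Phi_u^*\Phi_u$ on traceless symmetric matrices satisfies $e^{-25\sigma^2}\le1-17\sigma^2\le\nu<1$.

Fix such an $n$, and let $X_t$ be the traceless part of $\log W_t$, with $W_t$ as in Section~\ref{sec:main}. Then $\|X_t\|_F=\dist(\Sigma_t,\hS)$ and $X_{t+1}=JX_t+O(\|X_t\|_F^2)$. Take $X_0$ to be a top eigenvector of norm $2\eta$. For small $\eta$, induction gives $\|X_t\|_F\le4\eta\nu^t$. Summing the quadratic errors then gives $\nu^{-t}X_t=X_0+O(\eta^2)$, uniformly in $t$.
\end{proof}

\section{Quantum expansion for perturbed operators}\label{sec:op}

Here both scaling factors are full matrices, so we use nets. The projections of rank $a$ on $\FF^p$ have an $\eta$-net in operator norm of size at most $(C/\eta)^{\beta a(p-a)}$ for $0<\eta\le1$, where $\beta=\dim_\RR\FF$ \cite{Sza98}. In this section, call a pair $1\le a,b<p$ \emph{admissible} if
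\[
\max\{a,b\}\ge0.4p\quad\text{and}\quad a(p-a)+b(p-b)\le\tfrac56rab.
\]

\begin{lem}\label{lem:opcut}
Let $\tau=c\sigma^{12}$. With probability $1-O(e^{-rp})$, we have $\Phi(I),\Phi^*(I)\preceq CI$, and $\cut_\Phi(U,W)\ge\tau ab/p$ for all subspaces $U,W$ whose dimensions $(a,b)$ are admissible.
\end{lem}

\begin{proof}
The first claim is the standard norm bound for the Gaussian matrices obtained by stacking the $G_i$ in a row or in a column. Assume that it holds. We have $\cut_\Phi(U,W)=\sum_i\|P_WA_iP_U\|_F^2$. Moving $P_U$ or $P_W$ to a projection of the same rank at distance $\eta$ changes the square root of this sum by at most $C\eta\sqrt{\min\{a,b\}}$. This is $O(\eta\sqrt{ab/p})$ for admissible pairs.

Let $D=\beta rab$. For fixed $U$ and $W$, \eqref{eq:ball} bounds the probability that $\cut_\Phi(U,W)\le t^2\sigma^2ab/p$ by $(2t)^D$. Take nets of radius $\eta=ct\sigma$. Outside an event of probability $(C/t\sigma)^{5D/6}(2t)^D$, all cuts of dimensions $(a,b)$ are then at least $t^2\sigma^2ab/(4p)$. For $t=c\sigma^5$, this probability is at most $e^{-5D}\le e^{-2rp}$. Sum over at most $p^2$ pairs.
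\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opgap}]
Assume the conclusions of Lemma~\ref{lem:opcut}.

\medskip\noindent\textbf{Step 1: fixed points are well conditioned.}
Let $Z$ be a fixed point and $Y=\Phi(Z)$. Let their eigenpairs be $(z_l,e_l)$ and $(y_j,f_j)$, in decreasing order, and put $m_{jl}=f_j^\dagger\Phi(e_le_l^\dagger)f_j$. The rows of $(m_{jl})$ have sums at most $C$, and the matrix $S=(m_{jl}z_l/y_j)$ is doubly stochastic.

Given $1\le a\le p/2$, let $i=\lfloor\min\{0.4ra,0.6p\}\rfloor$. The pair $(a,p-i)$ is admissible, because $a\ge2.5i/r$ and $i\le0.6p$ give
\[
\frac{p-a}{p-i}+\frac ia\le2.5-\frac{3.75}r+0.4r\le\frac56r.
\]
The first $a$ columns of $S$ have total mass $a$. By Lemma~\ref{lem:opcut}, their entries below row $i$ sum to at least $0.4\tau a\,z_a/y_{i+1}$. So $y_{i+1}\ge0.4\tau z_a$.

Let $a'=\lceil0.9(i+1)\rceil$. The first $i+1$ rows of $S$ have mass $i+1$, and the columns before $a'$ supply less than $0.9(i+1)$ of it. The other columns supply at most $C(i+1)z_{a'}/y_{i+1}$. So $z_{a'}\ge cy_{i+1}$. Since $a'\le i+1$, we have shown that
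\[
\min\{z_{a'},y_{a'}\}\ge c\tau z_a,\qquad a'>\min\{0.36ra,\,0.54p\}.
\]
Start from $a=1$ and repeat. As $0.36r\ge1.08$, we pass $p/2$ after $N=O(1+\log p/\log r)$ rounds. With $R=(C/\tau)^N$ and $h=\lfloor p/2\rfloor+1$, this gives $z_h,y_h\ge z_1/R$.

The same argument applies to $\Phi^*$, with $(Y^{-1},Z^{-1})$ in place of $(Z,Y)$. It gives $y_p\ge z_{p+1-h}/R\ge z_h/R\ge z_1/R^2$. The equations $Y=\Phi(Z)$ and $Z^{-1}=\Phi^*(Y^{-1})$ also give $y_1\le Cz_1$ and $y_p\le Cz_p$. Therefore all eigenvalues of $Z$ and $Y$ are within a factor $CR^2$ of one another.

\medskip\noindent\textbf{Step 2: a fixed point exists.}
For $0<\eta\le1/p$, let $\Phi_\eta(X)=\Phi(X)+\eta(\tr X)I$. Its Sinkhorn map, normalized to trace one, is continuous on the positive-semidefinite matrices of trace one. Brouwer's theorem gives $Z\succ0$ with $Z^{-1}=s\Phi_\eta^*(\Phi_\eta(Z)^{-1})$ for some $s>0$. Multiplying by $Z$ and taking traces shows that $s=1$. The conclusions of Lemma~\ref{lem:opcut} hold for $\Phi_\eta$, so Step 1 applies uniformly in $\eta$. A limit point as $\eta\to0$ is a fixed point $Z_*$ for $\Phi$.

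\medskip\noindent\textbf{Step 3: the gap.}
Every pair $(a,p-a)$ with $1\le a<p$ is admissible. We have $Z_*^{1/2}P_UZ_*^{1/2}\succeq z_pP_{U'}$ and $Y_*^{-1/2}P_WY_*^{-1/2}\succeq P_{W'}/y_1$, where $U'=Z_*^{1/2}U$ and $W'=Y_*^{-1/2}W$. If $\dim U=a$ and $\dim W\ge p-a$, it follows that
\[
\cut_\Psi(U,W)\ge\frac{z_p}{y_1}\cut_\Phi(U',W')\ge\frac{c\tau}{R^2}.
\]
Apply Lemma~\ref{lem:cut}, and note that $CR^2/\tau\le(2/\sigma)^{O(N)}$.
\end{proof}

\section{Fast Sinkhorn for perturbed tensors}\label{sec:tensor}

Here constants depend on $d$, and $A\lesssim B$ means $A\le(p/\sigma)^{O_d(1)}B$. Let $q=\lfloor p/10d\rfloor$ and $a=40d^2$, and take $p$ large enough that $da\le q$. A \emph{box} of shape $(m_1,\dots,m_d)$ is a projection $P=\bigotimes_jP_{W_j}$ with $\dim W_j=m_j$. Call a box \emph{large} if its shape is, coordinatewise, at least some permutation of $(a,q,\dots,q)$ or of $(1,p-2q,\dots,p-2q)$.

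\begin{lem}\label{lem:box}
With probability $1-e^{-\Omega(p^2)}$, we have $\|v\|\le4$ and $\|Pv\|\gtrsim1$ for every large box $P$.
\end{lem}

\begin{proof}
The first claim is a chi-squared tail bound. For the second, it suffices to treat the two listed shapes. Each satisfies $\sum m_j(p-m_j)\le\frac12\prod m_j$. Indeed, the sum is at most $dqp\le aq^2/2$ for the first shape, and at most $p+p^2/5\le(p-2q)^2/2$ for the second.

Let $D=2\prod m_j=\Omega(p^2)$. By \eqref{eq:ball}, a fixed box has $\|Pv\|\le t\sigma p^{-d/2}$ with probability at most $(2t)^D$. Nets of radius $\eta=t\sigma p^{-d/2}/(8d)$ in each factor give at most $(C/\eta)^{D/2}$ boxes. Passing to a nearest one changes $\|Pv\|$ by at most $4d\eta$. For $t=c\sigma p^{-d/2}$, the union bound is at most $e^{-D}$.
\end{proof}

For traceless Hermitian $X_1,\dots,X_d$, let $X=\sum_jX_j$, with $X_j$ acting on the $j$th factor. Put $N(X)=\sum_j\|X_j\|_F$.

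\begin{lem}\label{lem:tgap}
On the event of Lemma~\ref{lem:box}, there are $h_j\succ0$ with $\kappa(h_j)\lesssim1$ such that $w=(\bigotimes h_j^{1/2})v$ is a unit vector with all marginals equal to $I/p$. Moreover, $N(X)\lesssim\|Xw\|$ for every $X$ as above.
\end{lem}

\begin{proof}
Let $\rho=vv^\dagger+\eta I$ with $0<\eta\le p^{-d}$. The function $\tr(\rho\bigotimes h_j)$ attains its minimum over positive-definite $h_j$ of determinant one. Take a minimizer and rescale it so that $\tilde\rho=(\bigotimes h_j^{1/2})\rho(\bigotimes h_j^{1/2})$ has trace one. By the first-order conditions, the marginals of $\tilde\rho$ are $I/p$.

Let $h_{j,1}\ge\dots\ge h_{j,p}$ be the eigenvalues of $h_j$, and work in the product eigenbasis. Put $H(m)=\prod_jh_{j,m_j}$. We have two bounds.
\begin{itemize}
\item If $m$ is the shape of a large box, then $H(m)\lesssim1$. This follows from Lemma~\ref{lem:box}, since $\tilde\rho$ has mass at most $1$ on the indices $i\le m$.
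\item If $\sum(m_j-1)<p$, then $H(m)\gtrsim1$. Indeed, the uniform marginals force $\tilde\rho$ to have mass at least $1/p$ on the indices $i\ge m$, and this mass is at most $H(m)\tr\rho$.
\end{itemize}
We apply them four times, placing the first listed coordinate in each position $j$. Comparing $(a,q,\dots,q)$ with $(q,\dots,q)$ gives $h_{j,a}\lesssim h_{j,q}$, and hence $H(a,\dots,a)\lesssim1$. The lower bound at $(p-2q,a,\dots,a)$ then gives $h_{j,a}\lesssim h_{j,p-2q}$, and hence $H(p-2q,\dots,p-2q)\gtrsim1$. The upper bound at $(1,p-2q,\dots,p-2q)$ then gives $h_{j,1}\lesssim h_{j,p-2q}$, and hence $H(1,\dots,1)\lesssim1$. Finally, the lower bound at $(p,1,\dots,1)$ gives $h_{j,1}\lesssim h_{j,p}$.

These estimates are uniform in $\eta$, so a limit point as $\eta\to0$ gives the required $h_j$. Since $H(p,\dots,p)\gtrsim1$, we also have $\|Pw\|\gtrsim1$ for every large box, as in Step 3 of Section~\ref{sec:op}.

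Now let $X_j$ have eigenvalues $\xi_{j,1}\ge\dots\ge\xi_{j,p}$. In the product eigenbasis of the $X_j$,
\[
\|Xw\|^2=\sum_i|w_i|^2\Big(\sum_j\xi_{j,i_j}\Big)^2.
\]
So every large coordinate box contains an index with $|\sum_j\xi_{j,i_j}|\lesssim\|Xw\|$. Apply this to the boxes formed by the top $q$ and by the bottom $q$ indices in every factor, and subtract. This gives $\xi_{j,q}-\xi_{j,p-q+1}\lesssim\|Xw\|$ for all $j$. Next use the two boxes with $i_j=1$ or $i_j=p$, and with all other indices in $(q,p-q]$. Subtracting gives $\xi_{j,1}-\xi_{j,p}\lesssim\|Xw\|$. Since each $X_j$ is traceless, $N(X)\lesssim\|Xw\|$.
\end{proof}

Theorem~\ref{thm:contract} does not apply to tensors, so we finish with the geodesic convexity argument of \cite{FM20,FORW21}.

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
By Lemma~\ref{lem:tgap}, $\|Xw\|^2\ge\lambda N(X)^2$ for some $\lambda\gtrsim1$. Up to a scalar and a unitary in each factor, the $t$th iterate is $e^{X/2}w$ for some $X$. Write $N=N(X)$ and $\phi(s)=\log\langle w,e^{sX}w\rangle$. Then $\phi$ is convex and $\phi(0)=\phi'(0)=0$. Let $\Delta_t=\phi(1)\ge0$, and let $e_t=\max_j\|\rho_j-I/p\|_F$ be the error of the iterate. Note that $\Delta_0\le\sum_j\log\kappa(h_j)\lesssim1$.

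A step in factor $j$, normalized to determinant one, multiplies the squared norm by $\det(p\rho_j)^{1/p}$. Pinsker's inequality for the eigenvalues of $\rho_j$ gives
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-e_t^2/2.
\end{equation}
The second derivative $\phi''(s)$ is the variance of the spectral measure of $X$ at $w$ after an exponential tilt. The density of the tilt is at least $e^{-2sN}$ for $s\ge0$, so $\phi''(s)\ge\lambda N^2e^{-2sN}$. Since the $X_j$ are traceless, $\phi'(1)\le e_tN$. Integration and convexity give
\[
e_t\ge\frac\lambda3\min\{N,1\},\qquad\Delta_t\le e_tN.
\]
Hence $e_t^2\ge\min\{\lambda\Delta_t/3,\lambda^2/9\}\gtrsim\Delta_t$, using $\Delta_t\le\Delta_0\lesssim1$. By \eqref{eq:descent}, each step multiplies $\Delta_t$ by at most $1-(\sigma/p)^{O_d(1)}$. The same inequality gives $e_t^2\le2\Delta_t$, and the theorem follows.
\end{proof}

\end{document}
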